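# Neural Programming with Integer Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Siegelmann's compiler translates programs of the language NEL into saturated-linear recurrent networks, with linear size and linear running time. It relies on a few fractional weights. We determine when they can be removed, for networks that read input on request and whose outputs are Boolean at all times.

Require all connection weights to be integers, and allow one real number α in the biases. We prove that every network with algebraic parameters can then be simulated in linear size and linear total time if and only if α is irrational and is not a Liouville number. The lower bound holds already for a single stack. For each rational κ ≥ 1 we also characterize the α that permit time O(t^κ), and show that each of these exponents is optimal for some α. For a Baire-generic α, only finite automata can be realized.

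## 1 Introduction

Siegelmann (1994) introduced the high level language NEL and compiled it into analog recurrent networks. Her theorem makes three promises:

1. The size of the network is linear in the length of the program.
2. The running time is linear in the number of executed commands.
3. The parameters of the network are the constants of the program, together with a few small rational numbers.

We ask how far the third promise can be strengthened while the other two are kept. The added rationals do essential work. Pushing a symbol onto a list divides an activation by 4, and this is how a bounded neuron makes room for unbounded data. A network with integer connection weights has no such operation.

We show that a single irrational bias can replace all fractional weights, including the algebraic constants of the program itself. The cost depends on how well that bias is approximated by rationals. With √2, e or π the cost is a constant factor. With a Liouville number, no constant factor suffices.

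### 1.1 The Network Model

A network of $N$ neurons starts at $x(0)=0$ and evolves by

$$x_i(t+1)=\sigma\Big(\sum_j a_{ij}x_j(t)+\sum_j b_{ij}u_j(t)+c_i\Big),\qquad \sigma(x)=\min(1,\max(0,x)).$$

We call $a_{ij},b_{ij}$ the *weights* and $c_i$ the *biases*. Together they are the *parameters*. Arithmetic is exact.

A fixed number of neurons are outputs, and one of these is the *ready* neuron. When it equals 1 at time $t$, an *exchange* takes place: the environment records the other outputs and sets $u(t)$ to the next symbol of its input stream. Symbols are Boolean vectors of fixed length. At other times $u(t)=0$. This models the Read and Write statements of a program. **Throughout, the output neurons of a network must be 0 or 1 at all times, on every input stream.**

A network $\mathcal N'$ *simulates* $\mathcal N$ *in time* $g$ if, on every stream, the same outputs are recorded, and an exchange that $\mathcal N$ makes at time $t$ is made by $\mathcal N'$ by time $g(t)$.

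Let $C$ be a finite nonempty set of reals. An *integer network over* $C$ has integer weights, and each of its biases is an integer combination of 1 and the elements of $C$.

We write $\langle x\rangle$ for the distance from $x$ to the nearest integer, $x^+=\max(x,0)$, and $\|\cdot\|$ for the maximum norm. Logarithms are binary unless a base is shown. The Fibonacci numbers begin $F_0=0$, $F_1=1$, and $\varphi=(1+\sqrt5)/2$.

### 1.2 The Computational Power

The speed of integer networks over $C$ is governed by

$$D_C(n)=\max_{1\le q\le 2^n}\ \min_{\alpha\in C}\ \log\frac1{\langle q\alpha\rangle},$$

which may be infinite. It measures how closely fractions with a common $n$-bit denominator can imitate $C$. We write $D_\alpha$ when $C=\{\alpha\}$. By the definition of Liouville numbers, $D_\alpha(n)=O(n)$ exactly when α is irrational and not Liouville.

Our results are the following.

1. Let κ ≥ 1 be rational. If $D_C(n)=O(n^\kappa)$, then integer networks over $C$ simulate all networks with algebraic parameters, in linear size and time $O(t^\kappa)$.
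2. If $D_C(n)$ is not $O(n^\kappa)$, then no integer network over $C$, of any size, simulates a stack in time $O(t^\kappa)$.
3. For all α outside a meager set, every integer network over $\{\alpha\}$ has the behavior of a finite automaton.

### 1.3 Previous Related Work

Networks whose parameters, biases included, are all integers are finite automata. Rational parameters give Turing machines without slowdown (Siegelmann & Sontag 1995). Real parameters give P/poly in polynomial time (Siegelmann & Sontag 1994).

The range between rational and real parameters was stratified by Kolmogorov complexity in (Balcázar, Gavaldà, & Siegelmann 1997) and (Cabessa & Strozecki 2023). The latter also uses a single real bias. There the bias supplies advice, while fractional weights supply the memory. Šíma (2021) studies the range below rational networks by limiting the number of analog neurons. We know of no earlier characterization for integer weights with real biases.

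The closest idea comes from another model. Signal machines with three speeds are confined to a regular mesh when all ratios are rational. One irrational ratio lets them run Euclid's algorithm forever (Becker *et al.* 2013), and irrationality makes Turing computation possible (Durand-Lose 2013). We also use Euclid's algorithm to produce small numbers. Signal machines, however, branch exactly on the order of collisions. Our networks are continuous, and we seek matching time bounds.

Several tools are borrowed. Division by ascending and descending Fibonacci multiples is from (Floyd & Knuth 1990). Section 3.2 adapts the handshake of speed-independent circuits (Muller & Bartky 1959). Our lists adapt the Cantor encoding, and our lower bound uses the truncation estimate, of Siegelmann and Sontag.

### 1.4 Programming Integer Networks

**Example 1.1** Let $\alpha=1/\varphi$, and represent a counter of value $n$ by $(y,z)=(\varphi^{-n-1},\varphi^{-n})$. The initial value $(\alpha,1)$ is supplied by biases. The operations are

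$$\textbf{Inc}: (y,z)\mapsto(z-y,\,y),\qquad \textbf{Dec}: (y,z)\mapsto(z,\,y+z),\qquad \textbf{IsZero}=\sigma(3z-2).$$

All weights are integers, and two such counters give Turing universality. □

For a general α the golden ratio is not available. We approximate it by Fibonacci multiples of a very small number, which Euclid's algorithm extracts from α.

The main difficulty is that this algorithm makes comparisons. A continuous network cannot turn a comparison of arbitrary reals into a Boolean value in bounded time; this is the metastability problem (Marino 1981). NEL avoids the problem by keeping lists in a Cantor set, but we have no control over the digits of α. We therefore run the algorithm under analog control signals, arranged so that the data stay exact while a comparison is undecided.

### 1.5 The Organization of the Paper

Section 2 defines a language with integer coefficients. Section 3 compiles algebraic networks into it. Section 4 proves the lower bounds, and Section 5 combines the two directions.

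## 2 Syntax of Integer Programs

An *integer program over* $C$ is a finite flowchart with real variables, initially 0. An **expression** is an integer combination of 1, elements of $C$, variables, and positive parts of variables. There are three kinds of **statements**:

1. a parallel block of assignments $x:=E$ or $x:=\sigma(E)$;
2. a branch on the value of a variable;
3. an exchange, which writes some variables and reads the next input symbol into others.

The operations min, max and $|\cdot|$ are abbreviations; for instance, $\min(x,y)=x-(x-y)^+$. A program is *legal* if all variables stay in a fixed interval $[-H,H]$, with $H$ an integer, and each variable that is tested or output is Boolean at that moment. Its *length* is the number of its assignments, branches and exchanges.

**Lemma 1** *A legal integer program over $C$ is executed by an integer network over $C$ with $O(H\cdot\text{length})$ neurons, at a constant number of ticks per statement. At most $|C|$ parameters are not integers.*

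*Proof.* Hold a variable $x$ in the $2H$ neurons $\sigma(\pm x-j)$, $0\le j<H$. Both $x^+$ and $(-x)^+$ are sums of these neurons. For each $\alpha\in C$, a neuron without inputs and with bias $\alpha-\lfloor\alpha\rfloor$ makes α available. Every expression $E$ is then an integer affine function of neurons. The new contents required by an assignment are of the form $\sigma(\pm E-j)$ or 0, and take one tick to compute.

Control is as in (Siegelmann 1994). Each statement has a Boolean counter, and an initial pulse activates the first counter. We compute all candidate contents $M$, gate each by its counter $B$ through $\sigma(M+B-1)$, and add the gated values. The old content is one more candidate, enabled when no statement assigning to the variable is active. Outputs are gated by the counters of the exchange statements. Counters are updated by Boolean gates. All of these connections have integer parameters. □

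## 3 Compiling into Integer Programs

### 3.1 Euclid's Algorithm Without Division

Fix an irrational α. Put $r_0=1$, $r_1=\langle\alpha\rangle$ and $r_{j+1}=\operatorname{dist}(r_{j-1},r_j\mathbb Z)$. Two consecutive terms generate the group $\mathbb Z+\mathbb Z\alpha$. Their ratio is therefore irrational, and $0<r_{j+1}\le r_j/2$.

Consider a process with a mode, *up* or *down*, and a vector $v=(a,b,y,z)$. It starts in mode *up* at $(1,r_1,r_1,r_1)$. A rule ρ applies when its mode is current and its guard is positive.

| ρ | mode | guard $g_\rho(v)$ | new vector $\Phi_\rho(v)$ | new mode |
|---|---|---|---|---|
| 1 | up | $a-z$ | $(a,\,b,\,z,\,y+z)$ | up |
| 2 | up | $z-a$ | $(a,\,b,\,y,\,z)$ | down |
| 3 | down | $3y-z$ | $(\lvert a-y\rvert,\,b,\,z-y,\,y)$ | down |
| 4 | down | $z-3y$ | $(b,r,r,r)$, where $r=\min(a,b-a)$ | up |

Let $v_0,v_1,\dots$ be the successive vectors, and let $\rho_i$ be the rule applied to $v_i$. Put $\nu_i=\|v_i\|$ and $\gamma_i=g_{\rho_i}(v_i)$. The *cost* of step $i$ is $1+(\log(\nu_i/\gamma_i))^+$, so that close comparisons are expensive. Each use of rule 4 ends a *round*.

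**Lemma 2** *The process never stops, its coordinates are nonnegative, and $\nu_i/2\le\nu_{i+1}\le2\nu_i$. Round $j\ge1$ starts at $(r_{j-1},r_j,r_j,r_j)$. During this round $b=r_j$ and the norm is at most $2r_{j-1}$. The total cost of the round is $O(\log(r_{j-1}/r_{j+1}))$.*

*Proof.* Suppose that round $j$ starts as stated. In mode *up* we have $(y,z)=(F_{l-1}b,F_lb)$ for $l=2,\dots,h$, where $F_{h-1}b<a<F_hb$. There are no ties, because $a/b$ is irrational. We have $h=O(\log(r_{j-1}/r_j))$. Successive values of $z$ have ratios in $[3/2,2]$, so the norm stays in $[a,2a]$.

For $l\le h-2$ the guard is at least $a/3$. For the last two values of $l$ it is at least $r_{j+1}$, since $z$ is a multiple of $r_j$. This part of the round thus has the claimed cost.

In mode *down* we have $0\le a\le z$, and the norm is $z$. While $l\ge2$ we have $z/2\le y\le z$, so rule 3 applies with guard at least $z/2$. It decreases $l$ by one and at most halves the norm. It preserves $a\le z$, because $|a-y|\le\max(y,z-y)=y$. It also preserves $a\equiv\pm r_{j-1}\pmod{r_j}$.

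At $l=1$ we have $(y,z)=(0,b)$. Rule 4 applies with guard $z$, preserves the norm, and gives $r=r_{j+1}$. Each of these $O(h)$ steps has constant cost. □

### 3.2 Removing the Tests

We now follow this process without any branch. The program has three vector variables $V_0,V_1,V_2$, with indices taken modulo 3. It also has twelve nonnegative *signals* $p[h,\rho]$, one for each index $h$ and rule ρ. Initially all three vectors equal $v_0$, the signal $p[0,1]$ is 1, and the other signals are 0.

In the procedure $\mathrm{Act}(h,\rho)$ below, $p$ stands for $p[h,\rho]$ and ν stands for $\|V_h\|$.

1. $p:=\min(2p,\,7\nu)$.
2. Coordinatewise, $V_{h+1}:=V_{h+1}+\max\big(-p,\ \min(p,\ \Phi_\rho(V_h)-V_{h+1})\big)$.
3. For every rule $\rho'$,
$$p[h-1,\rho']:=\big(p[h-1,\rho']-5(p-3\nu)^+\big)^+.$$
4. For the two rules $\rho'$ whose mode is the new mode of ρ,
$$p[h+1,\rho']:=\max\big(p[h+1,\rho'],\ \min(p-6\nu,\ g_{\rho'}(V_{h+1}))\big).$$

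Thus a signal amplifies itself, moves the data toward their next value, suppresses its predecessor, and starts its successor. All thresholds are proportional to the size of the data, so no rescaling is needed as the data shrink. A *pass* executes the twelve procedures in a fixed order.

**Lemma 3** *All variables stay bounded by an absolute constant. After each call there is a current index $i$ with $V_i=v_i$. This index starts at 0, never decreases, and grows by at most one per call. It advances from $i$ to $i+1$ within $O(\text{cost of step } i)$ passes.*

*Proof.* Write $p_i=p[i,\rho_i]$ and $\mathrm{Act}_i=\mathrm{Act}(i,\rho_i)$. We maintain the following invariant for the current index $i$.

- $V_i=v_i$, $\ V_{i-1}=v_{i-1}$, and $\|V_{i+1}\|\le4\nu_i$.
- $p_{i-1}\le7\nu_{i-1}$, $\ p_i\le6\nu_i$, and all other signals are zero.

It holds initially, with $v_{-1}=v_0$ and with $p_{-1}$ absent. A procedure whose signal is zero changes nothing. Hence only $\mathrm{Act}_{i-1}$ and $\mathrm{Act}_i$ need checking.

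Consider $\mathrm{Act}_{i-1}$. Line 1 respects the bound on $p_{i-1}$. Line 2 changes nothing, since $V_i$ already has its target value. Line 3 acts only on zero signals. In line 4 the two guards are opposite, so only $p_i$ can increase. If it does, its new value is at most $\nu_{i-1}\le2\nu_i$.

Consider $\mathrm{Act}_i$, and say that it *fires* if $p_i>6\nu_i$ after line 1. If it does not fire, line 2 moves each coordinate of $V_{i+1}$ toward that of $v_{i+1}$, line 3 can only decrease $p_{i-1}$, and line 4 changes nothing. The invariant persists.

If it fires, the last three lines have these effects.

- Line 2 sets $V_{i+1}=v_{i+1}$ exactly, since their distance is at most $4\nu_i+2\nu_i$.
- Line 3 sets $p_{i-1}=0$, since it subtracts more than $15\nu_i>7\nu_{i-1}$.
- Line 4 starts only $p_{i+1}$, at a value at most $\nu_i\le2\nu_{i+1}$.

Also $V_{i+2}=v_{i-1}$ has norm at most $4\nu_{i+1}$. So the invariant holds for $i+1$, which becomes the current index. Boundedness follows from the invariant and $\nu_i\le2$.

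It remains to bound the waiting time. While $i$ is current, $p_i$ never decreases, and it doubles in each pass until $\mathrm{Act}_i$ fires. This settles the case $i=0$.

For $i\ge1$, consider the twelve calls after the index becomes $i$. One of them is $\mathrm{Act}_i$, and the last is $\mathrm{Act}_{i-1}$. If this call of $\mathrm{Act}_i$ has $p_i>3\nu_i$ after line 1, then it or the next call of $\mathrm{Act}_i$ fires. Otherwise it leaves $p_{i-1}>6\nu_{i-1}$ untouched. Then $\mathrm{Act}_{i-1}$ raises $p_{i-1}$ to $7\nu_{i-1}$ and ensures

$$p_i\ \ge\ \min(\nu_{i-1},\gamma_i)\ \ge\ \min(\nu_i/2,\gamma_i).$$

Firing follows after $O(1+(\log(\nu_i/\gamma_i))^+)$ doublings. □

### 3.3 Units

An *$m$-unit* is a number $w$ with $1\le F_mw\le2$. The next procedure consists of counted loops only. For now we assume that the counting is done for us.

**Lemma 4** *There are an absolute constant $c_0\ge1$ and a legal procedure over $C$ with the following property. Let the loop counts satisfy $m\ge3$ and $L\ge c_0D_\alpha(m)$ for at least one irrational $\alpha\in C$. Then the procedure returns an $m$-unit after $O(m+L)$ statements.*

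*Proof.* Run $L$ passes of Section 3.2 separately for each irrational element of $C$. We claim that, for the α in the hypothesis, some coordinate of $V_0,V_1,V_2$ then lies in

$$I=[\,2^{-12L},\ 2/F_m\,].$$

Let $q_j$ be the coefficient of α in $r_j$, so that $q_0=0$ and $|q_1|=1$. The quantity $|q_jr_{j-1}-q_{j-1}r_j|$ does not depend on $j$, and so equals 1. For $j\ge2$ this gives $|q_j|r_{j-1}\le1+\frac14|q_{j-1}|r_{j-2}$. By induction, $|q_j|r_{j-1}\le4/3$.

Let $J$ be least with $r_J\le2^{1-m}$. Then $|q_J|<2^m$, and $q_J\ne0$ since $0<r_J<1$. Hence $r_J\ge2^{-D_\alpha(m)}$. By Lemma 2, the costs of rounds $1,\dots,J-1$ telescope to $O(\log(1/r_J))=O(D_\alpha(m))$.

For large enough $c_0$, Lemma 3 shows that after $L$ passes the current vector $v_i$ belongs to round $J$ or a later one, and that $i\le12L$. In round $J$ we have $b=r_J\in I$. In a later round we have

$$2^{-12L}\le\nu_i\le2r_J\le2^{2-m}\le2/F_m,$$

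so the largest coordinate is in $I$. This proves the claim.

We do not know which coordinate is the good one, so we treat them all. Set $w:=1$. For each coordinate ξ of each run, set $u:=\sigma(\xi)$. Starting from $(y,z)=(0,u)$, execute $(y,z):=(z,\sigma(y+z))$ exactly $m-1$ times. Now $z=\min(1,F_mu)$. Then repeat $12L+1$ times:

$$w:=\min(w,\ u+1-z);\qquad u:=\sigma(2u);\qquad z:=\sigma(2z).$$

The relation $z=\min(1,F_mu)$ persists. If $u\ge1/F_m$, the candidate $u+1-z$ equals $u$. Otherwise it equals $1-(F_m-1)u>1/F_m$. So $w\ge1/F_m$ always. For a coordinate in $I$, one of the successive values of $u$ lies in $[1/F_m,2/F_m]$. Hence finally $w\le2/F_m$. □

### 3.4 Lists

Let $w$ be an $m$-unit. Put $e_j=(F_{j-1}w,F_jw)$ and $U=F_mw\in[1,2]$. The pair $e_m$ is obtained from $e_1=(0,w)$ in $m-1$ additions. The map $S(y,z)=(z-y,y)$ takes $e_j$ to $e_{j-1}$, and both $S$ and its inverse have integer coefficients.

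We encode a binary list $\omega_1\cdots\omega_h$, with $3h\le m$, by the pair

$$Q=\sum_{i=1}^h(2\omega_i+1)\,e_{m+3-3i}.$$

Let $q$ be its second coordinate. For $j\ge6$ we have $F_j=3F_{j-3}+2F_{j-4}\ge4F_{j-3}$. So the terms with $i\ge2$ contribute less than $3U(\frac14+\frac1{16}+\cdots)=U$ to $q$. Thus $q=0$ for the empty list, $q\in[U,2U)$ if $\omega_1=0$, and $q\in[3U,4U)$ if $\omega_1=1$. The list operations are therefore exact:

| Operation | Emulation |
|---|---|
| IsNull | $1-\sigma(q)$ |
| Car | $\sigma(q-2U)$ |
| Cdr | $S^{-3}\big(Q-(2\,\mathrm{Car}+1)e_m\big)$ |
| Cons of the bit β | $S^3Q+(2\beta+1)e_m$ |

The last two branch on the bit concerned. All values are bounded by an absolute constant.

A fixed number of lists, used in rotation, holds a stack whose height is any prescribed multiple of $m$. Two stacks make a tape. We have proved the following.

**Lemma 5** *Given the pair $e_m$ of an $m$-unit, a legal integer program runs any fixed multitape Turing machine that uses $O(m)$ cells, at $O(1)$ statements per step.* □

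We call this machine the *controller*. It will count all loops.

### 3.5 Algebraic Constants

Let $\mathcal N$ have $N\ge2$ neurons and real algebraic parameters. In this subsection, hidden constants depend only on the set of parameter values and on the number of input and output lines.

**Lemma 6** *There are integers $m_0=O(1)$ and $R=O(\log N)$, and a legal integer program of length $O(N)$ with $H=O(1)$, that do the following. For $m\ge m_0$, given an $m$-unit and a controller holding $m$ in unary, the program reproduces the first $T=\lfloor m/R\rfloor$ steps of $\mathcal N$ in $O(m)$ statements, with exact Boolean outputs. If the parameters are rational, then $R=O(1)$.*

*Proof.* **Representation.** Let $K$ be the real number field generated by φ and the parameters, and let $n$ be its degree. Choose a basis $\eta=(\eta_1,\dots,\eta_n)$ of its ring of integers, with all $\eta_l>0$. For each algebraic integer $\xi\in K$, let $M_\xi$ be the integer matrix with $M_\xi\eta=\xi\eta$. Choose an integer $d\ge2$ whose product with each parameter is an algebraic integer. Note that $1/\varphi$ is an algebraic integer as well.

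We keep vectors $Y,X_1,\dots,X_N\in\mathbb R^n$. Their *ideal values* are $Y=s\eta$ and $X_i=x_is\eta$, for a scale $s>0$. For an integer $\ell\ge0$, put $P=M_{1/\varphi}^{\,\ell}$ and define

$$Y'=dPY,\qquad X_i'=\min\Big(Y',\ \sigma\Big(P\Big[\sum_jM_{da_{ij}}X_j+\sum_jM_{db_{ij}}\min(u_j,Y)+M_{dc_i}Y\Big]\Big)\Big),\tag{1}$$

where min and σ act coordinatewise.

Let $s'=d\varphi^{-\ell}s$, and suppose that $s\eta$ and $s'\eta$ lie in $[0,1]^n$. On ideal values, the argument of σ is $s'\eta$ times the net input of neuron $i$. For $0\le y\le1$ and all real ζ we have $\min(y,\sigma(y\zeta))=y\sigma(\zeta)$. So (1) produces the ideal values of the next state, at scale $s'$. For fixed ℓ it is a constant number of parallel statements.

**Keeping the scale steady.** Assume $T\ge1$, and let $\lambda=\log_\varphi d$. The controller computes a dyadic $\lambda'\ge0$ with $O(\log T)$ bits and $|\lambda'-\lambda|\le1/T$. This takes time polylogarithmic in $T$. With $B=\lceil\sqrt T\,\rceil$, define

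$$k_{jB+i}=\lfloor\lambda'jB\rfloor+\lfloor\lambda'i\rfloor\qquad(0\le i<B).$$

This sequence is nondecreasing, $k_0=0$, and $|k_t-\lambda t|\le3$ for $t\le T$. Its increments are at most $\lambda+6$.

The increments inside a block are the same for all blocks. The controller can therefore write all $T$ increments in time $O(T)$, using $O(\sqrt T)$ computations on $O(\log T)$-bit numbers and copying. At step $t$ we apply (1) with $\ell=k_{t+1}-k_t$. The ideal scale $s_t=s_0d^t\varphi^{-k_t}$ then stays in $[\varphi^{-3}s_0,\ \varphi^3s_0]$.

**Initialization.** By Pisot's theorem (see Salem 1963), $K$ contains an algebraic integer $\theta>1$ such that $|\tau(\theta)|<1$ for every embedding $\tau:K\to\mathbb C$ other than the identity. The vector $e=\sum_\tau\tau(\eta)$, summed over all embeddings, consists of traces and so has integer entries. Moreover,

$$M_\theta^{\,j}e=\sum_\tau\tau(\theta)^j\tau(\eta)=\theta^j\eta+O(1).$$

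The controller finds an integer $j$ within 2 of $m\log_\theta\varphi-j_0$, where $j_0$ is a constant; $j\ge0$ once $m_0$ is large. We set $X_i:=0$, and compute $Y:=M_\theta^{\,j}(we)$ in $j+1=O(m)$ statements.

Since $w=\Theta(\varphi^{-m})$, the result is within $O(\varphi^{-m})$ of the ideal value at scale $s_0=\theta^jw=\Theta(\theta^{-j_0})$. Fix $j_0$ large enough that all coordinates of all $s_t\eta$ are at most $1/2$. They are then also at least some constant $\delta>0$.

**Errors.** The finitely many maps (1) have a common Lipschitz constant $\Lambda=O(N)$, with $\Lambda\ge2$. Choose $R=O(\log N)$ with $\Lambda\le\varphi^{R/2}$. The error during the $T$ steps is then $O(\Lambda^T\varphi^{-m})=O(\varphi^{-m/2})$.

Fix an integer $G\ge3/\delta$, and take $m_0$ so large that the error is at most $1/G$. All variables are then bounded. If $x_i$ is Boolean, it equals $\sigma(GX_{i,1}-1)$ exactly, because $GX_{i,1}\le1$ when $x_i=0$ and $GX_{i,1}\ge2$ when $x_i=1$. The controller needs $O(R)$ states to divide by $R$, so the total length is $O(N)$.

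If the parameters are rational, the matrices $M_{da_{ij}},M_{db_{ij}},M_{dc_i}$ are scalar. Then (1) preserves $X_i=x_iY$ exactly, as long as $Y$ stays in $[0,1]^n$. An error of at most $1/G$ in $Y$ guarantees this. We may therefore take for Λ a Lipschitz constant of the maps $Y\mapsto dPY$, which does not depend on $N$. □

### 3.6 The Compiler

A *clock* is a nondecreasing integer function $f(n)\ge n$ with two properties. First, $f(2n)\ge\frac32f(n)$ for large $n$. Second, a multitape machine computes $f(n)$ in binary from unary $n$ in time $O(f(n))$ and space $O(n)$. For example, $\lceil n^\kappa\rceil$ is a clock for every rational κ ≥ 1.

**Theorem 1** *Let $f$ be a clock with $D_C(n)=O(f(n))$. Every network with $N\ge2$ neurons and real algebraic parameters is simulated in time $O(f(cRt))$ by an integer network over $C$ with $O(N)$ neurons. Here $R=O(\log N)$, and $R=O(1)$ for rational parameters. The integer $c$ and the hidden constants depend only on $C$, $f$, the set of parameter values, and the number of input and output lines.*

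*Proof.* Let $k=|C|$. For each $\alpha\in C$ choose $q_\alpha\le2^n$ attaining $D_\alpha(n)$. Their product $q\le2^{kn}$ satisfies $\langle q\alpha\rangle\le2^{kn-D_\alpha(n)}$ for all $\alpha\in C$. Hence

$$\min_{\alpha\in C}D_\alpha(n)\ \le\ D_C(kn)+kn\ =\ O(f(kn)).$$

For large $n$ the minimum is attained at an irrational α, since a rational α has $D_\alpha(n)=\infty$. After enlarging $m_0$, Lemma 4 thus applies for all $m\ge m_0$ with $L=c_1f(km)$, for a constant integer $c_1$.

The program runs in stages $m=m_0,2m_0,4m_0,\dots$. A stage begins with an $m$-unit, its pair $e_m$, and a controller. The controller holds $m$ in unary and a log of the input symbols read so far. The first stage is prepared by the finite control. Each stage does the following.

1. It simulates $\mathcal N$ from time 0 for $\lfloor m/R\rfloor$ steps, by Lemma 6. At a simulated exchange it takes the next symbol from the log and writes nothing. Once the log is exhausted, it performs real exchanges and appends their input symbols to the log.
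2. It computes a $2m$-unit by Lemma 4, and then the pair $e_{2m}$ of this unit. The controller, still using the old unit, counts the loops. Counting down a binary number takes constant amortized time per iteration.
3. It copies the controller's tapes into lists built on the new unit, and doubles $m$.

The log has at most $m$ symbols, and the controller uses $O(m)$ cells. So Lemma 5 applies and the program is legal.

Stage $m$ takes $O(f(2km))$ statements. Since $f$ is a clock, all earlier stages together obey the same bound. An exchange of $\mathcal N$ at time $t$ is performed no later than the first stage with $m\ge R(t+1)$, and this stage has $m=O(Rt)$. Lemma 1 turns the program into the required network. □

The construction also covers the case in which a fractional weight is permitted.

**Corollary 1** *Let μ be any real number that is not an integer. Every network with real algebraic parameters is simulated in linear size and linear time by a network with integer biases and with weights in $\mathbb Z\cup\{\mu\}$. In particular, rational networks simulate algebraic ones in linear time.*

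*Proof.* Using two copies of $u\in[0,1]$, the weights μ and $-\lfloor\mu\rfloor$ multiply $u$ by the fractional part of μ. Starting from 1, a suitable constant multiple of $m$ such multiplications gives a number in $[2^{-O(m)},2/F_m]$. The last part of the proof of Lemma 4 turns it into an $m$-unit in $O(m)$ statements. Now proceed as in Theorem 1, with $f(n)=n$. □

## 4 Limits of Compilation

Consider the program that keeps one binary list. At each exchange it reports the first element (0 for the empty list) and receives a command: push 0, push 1, or pop. The fourth input symbol also means pop, and popping the empty list does nothing. The list encoding of (Siegelmann 1994) gives a rational network $\mathcal S$ for this program, whose exchanges are a bounded number of ticks apart.

**Theorem 2** *Suppose that an integer network over $C$ with $N$ neurons records the same outputs as $\mathcal S$ on every stream. Then there is $c>0$ with the following property. For every $m\ge1$ and $n=(m+1)N+1$, there is a stream on which exchange number $2n$ occurs no earlier than time $cD_C(m)-2$.*

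*Proof.* Choose $\Lambda\ge2$ that bounds every sum $\sum_j|a_{ij}|$. Let it also bound, for each bias, the sum of the absolute values of the coefficients of the elements of $C$.

Let $q\le2^m$ attain $D=D_C(m)$, and replace each $\alpha\in C$ by a nearest multiple of $1/q$. This changes each bias by at most $\Lambda2^{-D}$. The weights are integers, so all activations of the modified system are multiples of $1/q$. It therefore has at most $(q+1)^N<2^n$ states.

The function σ is 1-Lipschitz. Under the same input signals, the two systems differ at time $t$ by at most

$$\Lambda2^{-D}(1+\Lambda+\dots+\Lambda^{t-1})\ \le\ \Lambda^{t+1}2^{-D}.$$

Consider the $2^n$ streams that push a word of length $n$ and then pop forever. Let $t^*$ be the latest time of exchange number $2n$ on these streams, and suppose that $\Lambda^{t^*+1}2^{-D}<1/2$. Round the outputs of the modified system, including the ready neuron, to the nearest integer. By induction on time, the resulting finite automaton makes the same exchanges as the given network up to time $t^*$.

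Two distinct words leave this automaton in the same state one tick after exchange number $n$. Their next $n$ outputs then coincide. But those outputs spell the two words backwards, a contradiction. Hence $t^*\ge(D-1)/\log\Lambda-1\ge D/\log\Lambda-2$. □

For most biases in the sense of Baire category, no amount of time helps. Here it is essential that outputs be Boolean at all times.

**Theorem 3** *For all α outside a meager set, every integer network over $\{\alpha\}$ has the input-output behavior of a finite automaton.*

*Proof.* Fix the integer weights, the output neurons, and the integer coefficients of the biases, and let α vary. Let $P_t$ be the set of α for which the outputs are Boolean up to time $t$ on every stream. We claim that $P_t$ is closed and that, for each stream, these outputs are locally constant on $P_t$.

This is clear for $t=0$. The outputs up to time $t$ determine the input signals up to time $t$. So, by induction, the outputs at time $t+1$ are continuous functions on $P_t$. The set where all of them are Boolean is closed, and on that set they are locally constant. This proves the claim.

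The set $P=\bigcap_tP_t$ is closed, so its boundary is nowhere dense. If α is interior to $P$, the behavior is constant on an interval around α. It thus equals the behavior at a rational point, where the network has finitely many states. There are countably many choices of the fixed data, and the union of the corresponding boundaries is meager. □

## 5 Conclusions

The upper and lower bounds meet in the following characterization.

**Theorem 4** *Let $C$ be a finite nonempty set of reals, and let κ ≥ 1 be rational. In the model of Section 1.1, the following are equivalent.*

1. *$D_C(n)=O(n^\kappa)$.*
2. *Every network with real algebraic parameters is simulated in time $O(t^\kappa)$ by an integer network over $C$, of linear size in the sense of Theorem 1.*
3. *The stack network $\mathcal S$ is simulated in time $O(t^\kappa)$ by some integer network over $C$.*

*In particular, linear time is attainable over $\{\alpha\}$ if and only if α is irrational and is not a Liouville number.*

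*Proof.* Theorem 1 shows that (1) implies (2), and (3) is a special case of (2). Under (3), exchange number $2n$ occurs by time $O(n^\kappa)$. Theorem 2 then gives $D_C(m)=O(m^\kappa)$. □

We draw three consequences.

- **NEL with one non-integer parameter.** Take a NEL program with rational constants and Boolean input and output, and apply Theorem 1 to its compiled network. For every irrational non-Liouville α, the result has size O(length) and running time O(execution measure). Its only non-integer parameter is one bias, the fractional part of α. The constants depend on α and on the parameter values and interface of the compiled network. This covers every algebraic irrational, e, π (Mahler 1953), and almost every real number. For all other α it fails.

- **Every rational exponent occurs.** Given a rational κ > 1, choose α whose continued fraction denominators satisfy $\log q_{i+1}=\Theta((\log q_i)^\kappa)$. For $q_i\le2^n<q_{i+1}$, the best approximation property gives $D_\alpha(n)=\log q_{i+1}+O(1)$. So $D_\alpha(n)$ is $O(n^\kappa)$ but not $o(n^\kappa)$. By Theorems 1 and 2, time $O(t^\kappa)$ is attainable, and time $o(t^\kappa)$ is impossible even for $\mathcal S$.

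- **Two finite-state biases can together suffice.** Let $E$ be the comeager set given by Theorem 3. As in (Erdős 1962), $E$ meets $\sqrt2-E$, so there are $\alpha,\beta\in E$ with $\alpha+\beta=\sqrt2$. Each alone yields only finite automata. Together they permit the simulation of all algebraic networks in linear time.

Our time bounds, like the execution measure of NEL, concern total running time. The simulating network pauses between stages. We leave open whether these pauses can be removed for every irrational non-Liouville bias.
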